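# The Cost of a Public Seed in Byzantine-Resilient Zero-Order Federated Learning: Lower Bounds for CyBeR-0 under Low Effective Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

CyBeR-0 derives all perturbation directions from one shared seed, so Byzantine clients know them in advance. We show that this rules out the dimension-free guarantees that zero-order methods otherwise enjoy under low local effective rank. We consider trimmed-mean aggregation, heterogeneous data, one local epoch, exact directional derivatives, and a constant learning rate $\eta\le1/L$. We construct a loss, fixed before the seed and with at most two positive Hessian eigenvalues, on which the attackers push the model out of a global minimum for a constant fraction of all rounds. Consequently, for a target $\varepsilon^2$ within a constant factor of the Byzantine error floor and an initial gap $\Delta\gg\varepsilon^2/L$, each client must send $\Omega(dL\Delta/\varepsilon^2)$ scalars in the worst case. With a fresh seed in every round, $O(L\Delta/\varepsilon^2)$ scalars suffice. Over polynomially long horizons, the attack also applies to convex losses with bounded Hessian trace.

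## 1. Introduction

In federated learning (FL), sending $d$-dimensional updates is expensive, and some clients may be malicious. CyBeR-0 (Egger, Bakshi and Bitar, 2025) addresses both problems. Each client reports derivatives along $\nu$ common random directions, and the federator applies a robust aggregation rule to these short vectors. In experiments, $\nu=1$ suffices to fine-tune RoBERTa-large in far fewer than $d$ rounds. The theory is more pessimistic: one guarantee needs $\nu=\Theta(d)$, and the other has terms proportional to $\eta d/\nu$. We ask whether $d$ can be replaced by an intrinsic dimension of the loss.

**Effective rank.** Without attackers, it can. Malladi et al. (2023) replace $d$ by the local effective rank of the Hessian, and Li et al. (2025) extend this to FL. Akiyama (2026) shows that a pointwise bound on the Hessian's trace norm is enough. These arguments use the independence of the current directions and the current model.

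**Byzantine adversaries.** With $b$ of $n$ clients corrupted and gradient divergence $\zeta^2$, an error of order $(b/n)\zeta^2$ in squared gradient norm is unavoidable. Full-gradient methods attain it (Karimireddy et al., 2022; Allouah et al., 2023). A robust rule thus limits the attackers' influence on the model but cannot remove it.

**Shared seeds.** CyBeR-0 broadcasts its seed once. The attackers can therefore use their small influence to correlate the model with directions that have not yet been used. Shestakov et al. (2026) exclude this possibility in their analysis of sketched robust optimization by drawing a fresh sketch in every round.

The closest lower bound is due to Peng, Tang and Jia (2026), who show that deterministic zero-order methods pay a factor $d$ even under a low curvature trace. Their bound covers every deterministic algorithm, but it applies to a seeded method only if the loss is chosen *after* the seed. Our bounds concern CyBeR-0 specifically, and our losses are chosen *before* the seed. On these losses the same algorithm succeeds when the attackers cannot look ahead.

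**Our contribution.** Let $T$ be the number of rounds, and suppose that the attackers know the directions $h$ rounds ahead. In the setting of the abstract, we prove the following for every $1\le b<n/2$ and $\zeta>0$.

- **Foresight takes the place of effective rank.** Let $\Gamma=\eta L\min\{d/\nu,T,h\}$ exceed an absolute constant. On a non-convex loss of constant effective rank, the attackers raise the squared gradient norm to $\Omega(\Gamma^2(b/n)\zeta^2)$. With probability at least $3/4$, this holds for the final model and for a constant fraction of all iterates (Theorem 4.6). The result includes the regime $T\ll d$.
- **A factor $d$ in communication.** Near the error floor and for a large initial gap, a public seed makes the worst-case communication as large, up to constants, as that of sending full gradients (Corollary 4.7). This is sharp up to logarithms, and fresh seeds remove the factor $d$.
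- **Convexity does not help over long horizons.** On a convex loss of constant local effective rank, the error can exceed the floor by any factor $A\ge n$ once $\eta Ld/\nu\gtrsim\log(dA)$ and $T,h\gtrsim Ad^5$ (Theorem 4.8).

## 2. System Model and Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $a_+=\max\{a,0\}$. In statements of bounds, $c,C>0$ are absolute constants. Hessian bounds hold almost everywhere.

**Learning objective.** The honest clients form a set $\mathcal H$ of size $n-b$, where $1\le b<n/2$. They have losses $F_i:\mathbb R^d\to\mathbb R$ with average $F$. Like Egger et al. (2025), we measure
$$\mathcal E_T=\frac1T\sum_{t=1}^T\|\nabla F(w_t)\|^2 .$$

**Zero-order updates.** Let $Z_1,Z_2,\ldots\in\mathbb R^{d\times\nu}$ have independent columns, uniform on the sphere of radius $\sqrt d$. In round $t$, honest client $i$ sends $Z_t^\top\nabla F_i(w_t)$. The federator aggregates the $n$ messages into $c_t\in\mathbb R^\nu$ and sets
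$$w_{t+1}=w_t-\theta Z_tc_t,\qquad \theta=\eta/\nu. \tag{1}$$
Up to a rescaling of the messages, this is CyBeR-0 with one local epoch, full local batches, and perturbation scale $\mu=0$. Remark 4.9 treats small $\mu>0$. The aggregation error is $e_t=c_t-Z_t^\top\nabla F(w_t)$.

**Adversarial model.** The Byzantine clients collude and know the losses. They have *foresight* $h$ if their messages in round $t$ may depend on $Z_1,\ldots,Z_{t+h}$. A fresh seed per round gives $h=0$, and a public seed gives $h=\infty$. The losses and $w_1$ never depend on the directions.

**Robust aggregation.** We use the criterion of Allouah et al. (2023).

**Definition 2.1.** A rule $R$ is $(b,\kappa)$-robust if, for all inputs and every set $\mathcal S$ of $n-b$ indices with mean input $\bar v_{\mathcal S}$,
$$\|R(v_1,\ldots,v_n)-\bar v_{\mathcal S}\|^2\le\frac{\kappa}{n-b}\sum_{i\in\mathcal S}\|v_i-\bar v_{\mathcal S}\|^2 .$$

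## 3. Overview of the Attack

### 3.1. Description of the losses

We describe the construction for smoothness $L=2$. Reserve one coordinate $w^0$ and two disjoint blocks $x,y\in\mathbb R^k$ of $w$, with $2k+1\le d$. For $G,\rho>0$, define
$$\psi(a)=\int_0^a\min\{u_+,G\}\,du,\qquad
\varphi(x)=\begin{cases}\|x\|,&\|x\|\ge\rho/2,\\ \|x\|^2/\rho+\rho/4,&\text{otherwise.}\end{cases}$$
For a sign $s\in\{-1,1\}$, let
$$F(w)=\psi\big(s(\varphi(x)-\rho)\big)+\psi\big(s(\varphi(y)-\rho)\big). \tag{2}$$
Each term is a hill on a flat plain if $s=-1$, and a convex bowl with a flat bottom if $s=1$. We call $D(x)=s(\|x\|-\rho)$ the *depth* of a block. If $\|x\|\ge\rho/2$ and $D(x)\le G$, then
$$\nabla_xF=s\,D(x)_+\,x/\|x\|, \tag{3}$$
and likewise for $y$.

Heterogeneity enters only through a linear term. With $q=\min\{b,n-2b\}$, set
$$F_i(w)=F(w)+\pi_i\zeta_\infty w^0,\qquad \zeta_\infty=\zeta\sqrt{(n-b)/(2q)}. \tag{4}$$
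Here $\pi_i=1$ for $q$ honest clients, $\pi_i=-1$ for another $q$, and $\pi_i=0$ for the rest. All honest clients have the same Hessian.

### 3.2. Choice of robust aggregation rule

The coordinate-wise trimmed mean (CWTM; Yin et al., 2018) discards the $b$ largest and $b$ smallest entries in each coordinate and averages the others. It is the rule used in the fine-tuning experiments with CyBeR-0. It is $(b,\kappa)$-robust with $\kappa=\frac{6b}{n-2b}(1+\frac b{n-2b})$ (Allouah et al., 2023), which is at most $36b/n$ when $b\le n/3$.

**Definition 3.1.** A rule is *admissible* if it is CWTM, or if $n\le3b$ and it applies a continuous $(b,\kappa)$-robust scalar rule to each coordinate.

Against an admissible rule, the attackers can perturb each aggregated scalar by an amount of order
$$\delta=\zeta\sqrt{b/(2n)} .$$
Thus $\delta^2$ has the order of the Byzantine error floor.

### 3.3. Ideas behind the attack

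The attack repeats an episode with five phases.

- **Transport.** Inside the flat set of minimizers, the attackers move the model to a starting point computed from future directions.
- **Approach.** They push one block to depth $\delta/2$.
- **Amplification.** The next direction is strongly correlated with both blocks. The honest update moves one block down its slope and throws the other much farther up. This can be repeated with the roles exchanged.
- **Hold.** The gradient now has norm $G$ and is exactly orthogonal to the next $\Omega(k)$ directions. Every honest client reports what it would report at a minimizer, and the model stays put.
- **Exit.** One more honest update returns the model to the flat set.

Hiding a vector in the kernel of known measurements is a familiar idea from resisting oracles (Nemirovski and Yudin, 1983) and attacks on linear sketches (Hardt and Woodruff, 2013). Here the attackers cannot choose that vector directly. They must produce it as the gradient of a fixed loss, using perturbations much smaller than the gradient itself.

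## 4. Convergence Analysis and Lower Bounds

**Challenges and novelty.** Once the gradient is much larger than $\delta$, the attackers cannot counteract the honest updates. Amplification, hold, and exit must all be encoded in the starting point, although the dynamics are nonlinear. We prescribe the norm of each block and its inner products with the current directions in every round. Finding a starting point that realizes this prescription then becomes an underdetermined linear system.

**Assumption 4.1 (Smoothness).** Each honest $F_i$ has an $L$-Lipschitz gradient, and $F(w_1)-\inf F\le\Delta$.

**Assumption 4.2 (Gradient divergence).** For all $w$, $\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\|\nabla F_i(w)-\nabla F(w)\|^2\le\zeta^2$.

**Assumption 4.3 (Effective rank $r$).** For each $w$ there is $H_w\succeq0$ with $\operatorname{tr}H_w\le rL$ such that
$$F(w+v)\le F(w)+\langle\nabla F(w),v\rangle+\tfrac12v^\top H_wv\quad\text{for all }v .$$

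The losses (4) also satisfy the five assumptions in the convergence analysis of Egger et al. (2025). They are smooth and Lipschitz, with zero gradient variance, uniform divergence bound $\zeta_\infty$, and pseudo-Lipschitz constant at most $L$.

We do not use the bounds of that paper as a benchmark. Its final telescoping step omits a division of the residual term by $\eta K/4$, where $K$ is the number of local epochs, so the stated bounds show no error floor. Instead we record two elementary upper bounds, which serve only to calibrate the lower bounds. All proofs are in Appendix A.

**Proposition 4.4 (Fresh seeds).** Suppose Assumptions 4.1–4.3 hold, the rule is $(b,\kappa)$-robust, $h=0$, and $\eta\le1/(12rL)$. Then, under every attack,
$$\mathbb E\,\mathcal E_T\le\frac{4\Delta}{\eta T}+3\kappa\zeta^2 .$$

**Proposition 4.5 (Public seed, small learning rate).** Suppose Assumptions 4.1 and 4.2 hold and the rule is $(b,\kappa)$-robust. Let $p\in(0,1)$, let $B$ divide $T$, and suppose
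$$B\nu\ge C\big(d+\log(2T/p)\big),\qquad \eta\le\frac1{6(1+2\sqrt\kappa)LB\lceil\log_22B\rceil}.$$
With probability at least $1-p$, every attack satisfies $\mathcal E_T\le 8\Delta/(\eta T)+12\kappa\zeta^2$.

Our main result shows that the small learning rate in Proposition 4.5 is needed even when $r=1$.

**Theorem 4.6 (Non-convex losses).** Let the rule be admissible, $\zeta>0$, $\eta\le1/L$, and
$$\Gamma=\eta L\min\{d/\nu,\,T,\,h\}\ge C .$$
There are losses satisfying Assumptions 4.1–4.3 with $r=1$ and $\Delta=0$, whose Hessians have at most two positive eigenvalues, and an attack with foresight $h$, such that the following holds with probability at least $3/4$. The final model $w_{T+1}$ and at least $cT$ of the iterates $w_1,\ldots,w_T$ satisfy
$$\|\nabla F(w_t)\|\ge c\,\Gamma\delta .$$

**Corollary 4.7 (Communication).** Consider an admissible rule and a public seed. Let $A\ge1$, $0<\varepsilon^2\le A\delta^2$, and $\Lambda=L\Delta/\varepsilon^2\ge C\sqrt A$. Suppose a choice of $\eta\le1/L$, $\nu$, and $T$ guarantees $\mathcal E_T\le\varepsilon^2$, in expectation or with probability at least $1/2$, for all attacks and all losses satisfying Assumptions 4.1–4.3 with $r=1$. Then
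$$\nu T\ge c\,d\Lambda/\sqrt A .$$

For example, take CWTM, $b\le n/3$, and $\varepsilon^2=1000(b/n)\zeta^2$. With fresh seeds, Proposition 4.4 needs only $\lceil96\Lambda\rceil$ scalars per client. With a public seed, $\Omega(d\Lambda)$ scalars are necessary for large $\Lambda$, and Proposition 4.5 attains this up to logarithms.

Assumption 4.3 places no limit on the number of directions of negative curvature. Over longer horizons, the attack does not need any.

**Theorem 4.8 (Convex losses).** Let the rule be admissible, $\zeta>0$, $\eta\le1/L$, and $A\ge n$. Suppose
$$\eta Ld/\nu\ge C\log(dA),\qquad \min\{T,h\}\ge CAd^5 .$$
There are convex losses satisfying Assumptions 4.1–4.3 with $r=2$ and $\Delta=0$, and an attack with foresight $h$, such that $\mathcal E_T\ge A\delta^2$ with probability at least $3/4$. Moreover:

1. $\operatorname{tr}\nabla^2F_i\le2L$ for every honest $i$.
2. On each ball of radius $2\eta d\sup_{i,w}\|\nabla F_i(w)\|$, all these Hessians are dominated by one positive semidefinite matrix of trace at most $3L$.

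Item 1 is the trace-norm bound of Akiyama (2026). Item 2 is the trace form of the local effective-rank condition of Malladi et al. (2023) and Li et al. (2025). Once $\eta Ld/\nu\gg\log(dn)$, the theorem makes the worst-case long-run error exponentially large in $\eta Ld/\nu$.

**Remark 4.9 (Finite differences).** After adjusting constants, both theorems hold for the two-point estimator with all sufficiently small $\mu>0$. The threshold depends on the instance and on $T$, and we do not quantify it.

## 5. Conclusion

With a public seed, low local effective rank does not remove the factor $d/\nu$ from the worst-case guarantees of CyBeR-0. Sending a new, unpredictable seed with each broadcast restores a dimension-free rate under Assumption 4.3.

Our lower bounds are worst-case statements with large constants. They do not cover Krum, nearest neighbor mixing, learning-rate schedules, or selection of the best iterate. The construction also uses curvature directions that vary with the model, so it says nothing about losses whose Hessians are dominated by one low-trace matrix on all of $\mathbb R^d$.

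## Impact Statement

The attack is theoretical and requires full knowledge of the honest losses. Its countermeasure costs one seed per round.

## References

Akiyama, S. Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907, 2026.

Allouah, Y., Farhadkhani, S., Guerraoui, R., Gupta, N., Pinot, R., and Stephan, J. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. *AISTATS*, 2023.

Egger, M., Bakshi, M., and Bitar, R. Byzantine-resilient zero-order optimization for communication-efficient heterogeneous federated learning. arXiv preprint, 2025.

Hardt, M. and Woodruff, D. P. How robust are linear sketches to adaptive inputs? *STOC*, 2013.

Karimireddy, S. P., He, L., and Jaggi, M. Byzantine-robust learning on heterogeneous datasets via bucketing. *ICLR*, 2022.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

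Li, Z., Ying, B., Liu, Z., Dong, C., and Yang, H. Achieving dimension-free communication in federated learning via zeroth-order optimization. *ICLR*, 2025.

Malladi, S., Gao, T., Nichani, E., Damian, A., Lee, J. D., Chen, D., and Arora, S. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.

Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Peng, Y., Tang, Z., and Jia, W. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550, 2026.

Shestakov, A., Aletov, V., and Beznosikov, A. On Johnson–Lindenstrauss transforms for Byzantine-robust optimization. arXiv:2610.27989, 2026.

Vershynin, R. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

Yin, D., Chen, Y., Ramchandran, K., and Bartlett, P. Byzantine-robust distributed learning: Towards optimal statistical rates. *ICML*, 2018.

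## A. Proofs

A column $\xi$ of $Z_t$ has the law of $\sqrt d\,g/\|g\|$ for a standard Gaussian vector $g$. Hence $\mathbb E\xi\xi^\top=I$, and its fourth moments are $d/(d+2)$ times the Gaussian ones. In particular,
$$\mathbb E\langle\xi,u\rangle^2\langle\xi,v\rangle^2\le\|u\|^2\|v\|^2+2\langle u,v\rangle^2. \tag{5}$$
We also use three standard facts.

- **(F1)** For $M\le k$, the singular values of a standard Gaussian $k\times M$ matrix lie in $\sqrt k\pm(\sqrt M+a)$ with probability at least $1-2e^{-a^2/2}$ (Vershynin, 2012, Corollary 5.35).
- **(F2)** For $M\ge d$, the singular values of a matrix of $M$ independent copies of $\xi$ lie in $\sqrt M\pm(C\sqrt d+a)$ with probability at least $1-2e^{-ca^2}$ (Vershynin, 2012, Theorem 5.39).
- **(F3)** For independent square-integrable vectors $V_j$, symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give
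$$\mathbb E\sup_{\|v\|=1}\Big|\sum_j\big(|\langle V_j,v\rangle|-\mathbb E|\langle V_j,v\rangle|\big)\Big|\le4\Big(\sum_j\mathbb E\|V_j\|^2\Big)^{1/2}.$$

### A.1. Proof of Theorems 4.6 and 4.8

*Sketch of proof.* Lemma A.1 identifies the errors that the attackers can induce, and Lemma A.2 checks the assumptions. Lemma A.3 carries out the transport phase. Lemma A.4 supplies a starting point for the other four phases. The two theorems follow from different choices of parameters. We state the lemmas, prove the theorems, and then prove the lemmas.

Multiply the losses and messages by $2/L$ and the learning rate by $L/2$, and rescale the rule accordingly. This preserves the iterates and admissibility. We may therefore assume $L=2$ and $\eta\le1/2$.

Let $o_t\in\mathbb R^\nu$ be the $w^0$-row of $Z_t$, and let $X_t,Y_t\in\mathbb R^{k\times\nu}$ be its $x$- and $y$-rows. Call $e_t$ *feasible* if $|e_{t,j}|\le\delta|o_{t,j}|$ for every $j$.

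Let $k_0\le k\le(d-1)/2$, where $k_0$ is a sufficiently large absolute constant. Fix an integer $m\ge1$ and a real $\lambda\ge16$, and require
$$m\lambda\le\frac{\theta k}{100},\qquad G=\frac{\lambda^m\delta}2\ge\frac{\theta k\delta}{200},\qquad \rho\ge\frac{100\,\theta kG}{\lambda},\qquad \rho\ge100kG\ \text{ if }s=1. \tag{6}$$
These conditions imply
$$\theta k\ge1600,\qquad k\ge3200\,m\nu,\qquad G\le10^{-4}\rho,\qquad \theta k\delta\le\rho/50. \tag{7}$$
Put $\gamma=\theta k\delta/3200$, and let $\mathcal P$ be the set of pairs $(x,y)$ with both depths in $[-\rho/10,-\gamma]$. Every point within distance $\gamma$ of $\mathcal P$ minimizes $F$. Finally, put
$$B=\lfloor k/(100\nu)\rfloor,\qquad W=2B+m+1 .$$
Then $k/200\le B\nu\le k/100$ and $W\nu\le0.03k$.

**Lemma A.1.** For the losses (4) and an admissible rule, the attackers can induce every feasible $e_t$.

**Lemma A.2.** The losses (4) are $2$-smooth and satisfy Assumption 4.2. If $s=-1$, their Hessians have at most two positive eigenvalues, and Assumption 4.3 holds with $r=1$. If $s=1$, they are convex, their Hessians have trace at most $4$, and Assumption 4.3 holds with $r=2$.

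**Lemma A.3 (Transport).** There is $N_0\le C\rho/(\eta\delta)$ with the following property. With probability at least $0.98$ over the directions of $N_0$ rounds, feasible errors can move $(x,y)$ from any point of $\mathcal P$ to any other in exactly these rounds.

**Lemma A.4 (Starting point).** With probability at least $0.98$ over $Z_1,\ldots,Z_W$, there are $(x_1,y_1)\in\mathcal P$ and feasible errors such that $\|\nabla F(w_t)\|=G$ for $W-B\le t\le W$, and $(x_{W+1},y_{W+1})\in\mathcal P$.

*Proof of the theorems.* Let $N=N_0+W$. By (7), $N\le C_1\rho/(\eta\delta)$ for an absolute constant $C_1$. Suppose $N\le\min\{T,h\}$, and fix $w_1$ with blocks in $\mathcal P$. Place $\lfloor(T+1)/N\rfloor\ge T/(2N)$ consecutive episodes of $N$ rounds so that the last ends with round $T+1$, which is not executed. Before the first episode, the attackers induce zero errors, so the model does not move.

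Call an episode *good* if the event of Lemma A.3 holds for its first $N_0$ rounds and that of Lemma A.4 holds for its last $W$ rounds. The attackers know at its start whether it is good. If it is, they transport the model to the starting point of Lemma A.4 and then use the errors from that lemma. Otherwise they induce zero errors. In both cases the episode ends in $\mathcal P$.

An episode fails to be good with probability at most $0.04$. By Markov's inequality, more than half fail with probability at most $0.08$. Thus, with probability at least $0.88$, the last episode and at least half of all episodes are good. In that event,
$$\|\nabla F(w_{T+1})\|=G,\qquad \#\{t\le T:\|\nabla F(w_t)\|=G\}\ge\frac{BT}{4N}\ge c\,\frac{\theta k\delta}{\rho}\,T. \tag{8}$$

*Theorem 4.6.* Let $\beta=\min\{1/3,1/(50C_1)\}$, and choose
$$s=-1,\quad k=\lfloor\beta\min\{d,\nu T,\nu h\}\rfloor,\quad m=1,\quad \lambda=\theta k/100,\quad \rho=50\,\theta k\delta .$$
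For large $\Gamma$ we have $\theta k\ge\beta\Gamma/4$, and hence $k\ge k_0$ and $\lambda\ge16$. Conditions (6) hold with $G=\theta k\delta/200\ge c\Gamma\delta$. Also $N\le50C_1k/\nu\le\min\{T,h\}$. Lemma A.2 and (8) prove the theorem.

*Theorem 4.8.* Choose $s=1$, $k=\lfloor(d-1)/2\rfloor$, and $\lambda=16$. For a large absolute constant $C_2$, let $m$ be the least integer with $G\ge C_2Ad^2\delta$. Set $\rho=100d^2G$.

Then $m=O(\log(dA))$ and $\theta k\ge\eta Ld/(6\nu)$, so (6) and $k\ge k_0$ hold when $C$ is large. Since $G\le16C_2Ad^2\delta$ and $1/\eta\le d$, we have $N\le CAd^5$. By (8) and (7),
$$\mathcal E_T\ge c\,\frac{\theta k\delta}{\rho}G^2\ge16c\,C_2A\delta^2\ge A\delta^2 .$$

Item 1 is part of Lemma A.2. For item 2, note that $\zeta_\infty\le n\delta\le G$, so $\|\nabla F_i\|\le3G$. The balls in question therefore have radius at most $R_0=3dG$. The map $\nabla\varphi$ is $(2/\rho)$-Lipschitz. By (9) below, on such a ball with center block $x$, the $x$-block of the Hessian is dominated by
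$$2\nabla\varphi(x)\nabla\varphi(x)^\top+\big(8R_0^2/\rho^2+2G/\rho\big)I_k .$$
This matrix has trace at most $3$. Adding the $y$-block gives trace at most $6=3L$. ∎

We now prove the four lemmas.

*Proof of Lemma A.1.* Fix a coordinate $j$. The honest entries are $v+\pi_i\tau$, where $v=(Z_t^\top\nabla F(w_t))_j$ and $\tau=\zeta_\infty o_{t,j}$. Let all attackers send $v+\omega\tau$ with $\omega\in[-1,1]$.

If $n>3b$, then $q=b$, and CWTM returns $v+\omega\tau b/(n-2b)$. The claim follows from $\zeta_\infty b/(n-2b)\ge\delta$.

If $n\le3b$, then $q+b=n-b$. For $\omega=\pm1$, there are $n-b$ entries equal to $v\pm\tau$, and robustness forces this output. By continuity, every intermediate output is attained. The claim follows from $\zeta_\infty\ge\delta$. ∎

*Proof of Lemma A.2.* The mean squared divergence is $2q\zeta_\infty^2/(n-b)=\zeta^2$. The function $\varphi$ is convex, with $\|\nabla\varphi\|\le1$ and $0\preceq\nabla^2\varphi\preceq(2/\rho)I$. Each block of the Hessian equals
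$$\psi''\,\nabla\varphi\nabla\varphi^\top+s\,\psi'\,\nabla^2\varphi,\qquad 0\le\psi''\le1,\quad0\le\psi'\le G. \tag{9}$$
With (6) and (7), this gives the claims about smoothness, eigenvalues, convexity, and trace.

For $s=-1$, use $\varphi(x+v)\ge\varphi(x)+\langle\nabla\varphi(x),v\rangle$ and the fact that $\psi$ is nondecreasing and $1$-smooth. Each block then has a quadratic upper model with matrix $\nabla\varphi\nabla\varphi^\top$. The total trace is at most $2=L$.

For $s=1$, use $\varphi(x+v)\le\varphi(x)+\langle\nabla\varphi(x),v\rangle+\|v\|^2/\rho$ and the fact that $\psi$ is also $G$-Lipschitz. The matrix becomes $\nabla\varphi\nabla\varphi^\top+(2G/\rho)I_k$, and the total trace is at most $4$. ∎

*Proof of Lemma A.3.* Divide time into segments of $\lceil C_3k/\nu\rceil$ rounds, where $C_3$ is a large absolute constant. A segment has $M\ge C_3k$ directions. Let $o_j\in\mathbb R$ and $\chi_j\in\mathbb R^{2k}$ be the $w^0$-entry and the $(x,y)$-part of direction $j$. While the gradient vanishes, the attainable displacements form the symmetric convex set
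$$Q=\Big\{\theta\sum_{j\le M}e_j\chi_j:\ |e_j|\le\delta|o_j|\Big\}.$$

Its support function at a unit vector $v$ is $\theta\delta\sum_j|\langle o_j\chi_j,v\rangle|$. Each summand is homogeneous of degree two in the direction, so its mean is the Gaussian value $2/\pi$. By (5), $\mathbb E\|o_j\chi_j\|^2\le2k$. Thus (F3) and Markov's inequality show that, with probability at least $0.99$, the sum lies in $[M/2,M]$ for all unit $v$. Call such a segment *usable*. Its set $Q$ contains the centered ball of radius $\theta\delta M/2$ and lies in the one of radius $\theta\delta M$.

Start a usable segment in $\mathcal P$, and let $\|v\|\le\gamma/2$. Then $v\in aQ$ for $a=2\|v\|/(\theta\delta M)\le1$. All partial sums of a representation of $v$ also lie in $aQ$, so their norms are at most $2\|v\|\le\gamma$. The gradient therefore vanishes throughout the segment, and the displacement is exactly $v$.

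Any two points of $\mathcal P$ are joined within $\mathcal P$ by radial segments and circular arcs of total length at most $8\rho$. Hence $J=\lceil16\rho/\gamma\rceil$ usable segments suffice, with zero errors in all other segments. By Markov's inequality, $2J$ segments contain $J$ usable ones with probability at least $0.98$. They occupy $O(\rho k/(\gamma\nu))=O(\rho/(\eta\delta))$ rounds. ∎

*Proof of Lemma A.4.* Let $X=(X_1,\ldots,X_W)$ and $Y=(Y_1,\ldots,Y_W)$. For large $k$, with probability at least $0.99$,
$$\frac k{400}\le\sum_{t\le B}\|o_t\|^2\le\frac k{50},\qquad\text{and all singular values of $X$ and $Y$ lie in }[\sqrt k/2,\,2\sqrt k]. \tag{10}$$
The first claim follows from Chebyshev's inequality and (5). The second follows from (F1), because all normalizing factors $\sqrt d/\|g\|$ lie in $[0.9,1.1]$ except with probability $2ke^{-cd}$. We work on the event (10).

**Step 1: Consistent prescriptions.** We prescribe the aggregates $c_t$. For the $x$-block, we also prescribe intended values $a_t^x$ of $\|x_t\|$ and $p_t^x$ of $X_t^\top x_t$, and write $D_t^x=s(a_t^x-\rho)$. We do the same for $y$. By (1) and (3), we need
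$$(a_{t+1}^x)^2=(a_t^x)^2-2\theta\langle c_t,p_t^x\rangle+\theta^2\|X_tc_t\|^2, \tag{11}$$
the same identity for $y$, and feasibility of
$$e_t=c_t-s(D_t^x)_+\frac{p_t^x}{a_t^x}-s(D_t^y)_+\frac{p_t^y}{a_t^y}. \tag{12}$$
All prescribed depths will lie in $[-2G,G]$, so all norms lie in $[0.9\rho,1.1\rho]$.

Given $c_t\ne0$ and successive norms $a,a'$ of a block, exactly one multiple $p$ of $c_t$ satisfies (11). We call it the *fitted* vector. By (10),
$$\|p\|\le\frac{1.1\rho\,|a-a'|}{\theta\|c_t\|}+2\theta k\|c_t\|. \tag{13}$$

**Step 2: Approach ($B$ rounds).** For $t\le B$, set $c_t=\delta o_t/2$. For $t\le B+1$, prescribe
$$D_t^y=-\frac{\theta\delta}4\sum_{t'=t}^B\|o_{t'}\|^2,\qquad D_t^x=D_t^y+\frac\delta2 .$$
By (6), (7), and (10), both initial depths lie in $[-G,-\gamma]$.

Use fitted vectors for both blocks. They are multiples of $o_t$, and by (13) their norms are at most $(0.55\rho+\theta k\delta)\|o_t\|\le0.6\rho\|o_t\|$. Since $D_t^x\le\delta/2$ and $D_t^y\le0$, the error (12) is a multiple of $o_t$ with coefficient at most $\delta$ in absolute value. It is therefore feasible. The phase ends at depths $\delta/2$ and $0$.

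**Step 3: Amplification ($m$ rounds).** Let $g_j=\lambda^j\delta/2$ and $\alpha=\sqrt{\lambda/\theta}$, and let $\mathbf u$ be the first basis vector of $\mathbb R^\nu$. We maintain the following invariant before step $j=0,\ldots,m-1$. One block, called *active*, has depth $g=g_j$, and the other has depth in $[-2g,0]$. Note that $\theta kg\le\rho/100$ by (6).

Let $a$ be the norm of the active block. Prescribe $p=\alpha a\mathbf u$ for it, and set $c_t=sg\alpha\mathbf u$. Then $e_t=0$. Let $\chi$ be the part of the first column of $Z_t$ in the active block. By (10), $k/4\le\|\chi\|^2\le4k$. Equation (11) gives the new norm:
$$a'^2=(a-s\lambda g)^2+\lambda g^2\big(\theta\|\chi\|^2-\lambda\big).$$
The last term lies in $[0,4\theta k\lambda g^2]$, and $a-s\lambda g\ge0.9\rho$. Hence $0\le a'-(a-s\lambda g)\le\lambda g/4$. The new depth is within $\lambda g/4$ of $g-\lambda g$, so it lies in $[-2g_{j+1},-g_{j+1}/2]$.

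For the other block, prescribe the new depth $g_{j+1}$ and use the fitted vector. The norm of this block changes by at most $1.2\lambda g$, so (13) gives
$$\|p\|\le1.32\rho\alpha+2\theta kg\alpha\le2\rho\alpha .$$
The invariant now holds with the roles exchanged. After $m$ steps, one block has depth $G$, and the other has depth in $[-2G,-G/2]$.

**Step 4: Hold ($B$ rounds).** Set $c_t=p_t^x=p_t^y=0$. Then $e_t=0$, and the norms do not change. The prescribed gradient norm is $G$ for $W-B\le t\le W$.

**Step 5: Exit (round $W$).** The active block has norm $a=\rho+sG$. With $\chi$ defined as in Step 3, put
$$\tau=\frac{4\rho}{2a-s\theta G\|\chi\|^2}.$$
The denominator is at least $\max\{1.8\rho,\ \theta Gk/4\}$. For $s=1$, this uses $\rho\ge100kG$. Hence $0<\tau\le\min\{3,\ 16\rho/(\theta Gk)\}$.

Prescribe $p=\sqrt{\tau/\theta}\,a\mathbf u$ for the active block, and set $c_W=sG\sqrt{\tau/\theta}\,\mathbf u$. Then $e_W=0$, and (11) gives $a'^2=a^2-4s\rho G=(\rho-sG)^2$. The new depth is $-G$. Also $\|p\|^2\le3.63\rho^2/\theta\le k\rho^2/100$.

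The other block keeps its norm. Its fitted vector satisfies
$$\|p\|^2\le4\theta k^2G^2\tau\le64k\rho G\le k\rho^2/100 .$$
Since $G/2\ge\gamma$, both final depths lie in $[-\rho/10,-\gamma]$.

Summing over the phases and using (6) and (10), each block satisfies
$$\sum_{t\le W}\|p_t\|^2\le\Big(0.36\cdot\frac k{50}+\frac{4m\lambda}\theta+\frac k{100}\Big)\rho^2\le0.06\,k\rho^2. \tag{14}$$

**Step 6: Realizing the prescription.** Let $v_t=\theta\sum_{t'<t}X_{t'}c_{t'}$. We seek $x_1$ of norm $a_1^x$ such that
$$X_t^\top x_1=p_t^x+X_t^\top v_t,\qquad t=1,\ldots,W. \tag{15}$$

We bound the last term without conditioning on (10). For $t'<W$, the vector $c_{t'}$ is either deterministic or equal to $\delta o_{t'}/2$. The summands of $v_t$ are thus independent, and they are centered by symmetry. Using (5)–(7),
$$\mathbb E\|v_t\|^2\le\theta^2k\Big(\frac{\delta^2B\nu}4+\alpha^2\sum_{j<m}g_j^2\Big)\le\frac{(\theta k\delta)^2}{400}+\frac{2\theta kG^2}\lambda\le3\cdot10^{-6}\rho^2 .$$
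Since $X_t$ is independent of $v_t$, we have $\mathbb E\|X_t^\top v_t\|^2=\nu\,\mathbb E\|v_t\|^2$. By Markov's inequality, $\sum_t\|X_t^\top v_t\|^2\le k\rho^2/100$ except with probability $10^{-5}$. The same holds for $y$. These two bounds and (10) hold together with probability at least $0.98$.

By (14), the stacked right-hand side of (15) then has norm at most $0.35\sqrt k\,\rho$. By (10), the system has a minimum-norm solution of norm at most $0.7\rho<a_1^x$. Since $W\nu<k$, we can add a vector from $\ker X^\top$ to make the norm exactly $a_1^x$. Choose $y_1$ in the same way.

Run (1) from this point with the errors (12). By induction using (3), (11), and (15), the aggregate in round $t$ is $c_t$, and $x_t=x_1-v_t$ has the prescribed norm and inner products, as does $y_t$. This proves the lemma. ∎

*Proof of Remark 4.9.* Keep the multipliers $\omega$ from Lemma A.1 as the same functions of the directions, and replace $v$ by the central difference of $F$ at the current model. Central differences are exact on the linear terms. For each realization, the finitely many iterates converge to those for $\mu=0$ as $\mu\to0$, because the rule and $\nabla F$ are continuous. Event (8) has probability at least $0.88$. For small $\mu$, it therefore holds with probability at least $3/4$ after replacing "$=G$" by "$\ge G/2$". ∎

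### A.2. Proof of Corollary 4.7

We first show that $\eta LT>\Lambda/32$. Give all clients the loss $f(a-w^0)$, where $a=\Delta/(2\varepsilon)$, $f(0)=0$, and $f'(u)=\min\{Lu_+,2\varepsilon\}$. Start at $w_1=0$, and let the attackers behave honestly. The assumptions hold with $r=1$, and all aggregation errors vanish.

Since $\Lambda\ge8$, the gradient has norm $2\varepsilon$ whenever $w^0\le a/2$. The coordinate $w^0$ is nondecreasing and grows by at most $2\varepsilon\eta$ per round in expectation. If $\eta LT\le\Lambda/32$, then $\mathbb Ew_T^0\le a/8$. Markov's inequality gives $\mathcal E_T=4\varepsilon^2$ with probability at least $3/4$, contradicting the guarantee.

By Theorem 4.6, the guarantee also forces $\eta L\min\{d/\nu,T\}\le C_4\sqrt A$ for an absolute constant $C_4$. If $\Lambda\ge32C_4\sqrt A$, the minimum cannot be $T$. Thus $\eta L\le C_4\sqrt A\,\nu/d$, and $\nu T\ge d\Lambda/(32C_4\sqrt A)$. ∎

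### A.3. Proof of Proposition 4.4

Condition on $w_t$, which is independent of $Z=Z_t$. Put $g=\nabla F(w_t)$ and $H=H_{w_t}$. Robustness gives
$$\|e_t\|^2\le\frac\kappa{|\mathcal H|}\sum_{i\in\mathcal H}\|Z^\top(\nabla F_i(w_t)-g)\|^2 . \tag{16}$$
By Assumption 4.3,
$$F(w_{t+1})-F(w_t)\le-\frac\theta2\|Z^\top g\|^2+\frac\theta2\|e_t\|^2+\theta^2\operatorname{tr}(Z^\top HZ)\big(\|Z^\top g\|^2+\|e_t\|^2\big).$$
For fixed $v$, we have $\mathbb E\|Z^\top v\|^2=\nu\|v\|^2$, and (5) gives $\mathbb E[\operatorname{tr}(Z^\top HZ)\|Z^\top v\|^2]\le3\nu^2rL\|v\|^2$. The expected change in $F$ is therefore at most
$$-\frac\eta2\|g\|^2+\frac\eta2\kappa\zeta^2+3\eta^2rL\big(\|g\|^2+\kappa\zeta^2\big)\le-\frac\eta4\|g\|^2+\frac{3\eta}4\kappa\zeta^2 .$$
Summing over $t$ proves the claim. ∎

### A.4. Proof of Proposition 4.5

Split time into windows of $B$ rounds. Put $M=B\nu$, $S=3M/2$, and $J=\lceil\log_22B\rceil$. By (F2), with probability at least $1-p$, the concatenated directions $Z$ of every window satisfy $\frac M2I\preceq ZZ^\top\preceq SI$. The rest of the argument is deterministic.

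Index the rounds of one window by $0,\ldots,B-1$, and let $\mathbf c$ stack its aggregates. For every $\ell$-Lipschitz vector field $V$, we claim
$$\Big(\sum_t\|Z_t^\top(V(w_t)-V(w_0))\|^2\Big)^{1/2}\le J\ell\theta S\|\mathbf c\|. \tag{17}$$
We use the dyadic decomposition familiar from the Rademacher–Menshov inequality. With $t_j=2^j\lfloor t/2^j\rfloor$, write $V(w_t)-V(w_0)=\sum_{j<J}(V(w_{t_j})-V(w_{t_{j+1}}))$. The $j$-th term is nonzero only on dyadic intervals of length $2^j$ that are right children. On such an interval it is constant, with norm at most $\ell\theta\sqrt S\|\mathbf c_{I}\|$, where $I$ is the left sibling. These siblings are disjoint, so each level contributes at most $\ell\theta S\|\mathbf c\|$. This proves (17).

Apply (17) to $\nabla F$ and to the $2L$-Lipschitz fields $\nabla F_i-\nabla F$. With (16) and $\mathbf v=Z^\top\nabla F(w_0)$, we obtain
$$\|\mathbf c-\mathbf v\|\le\sqrt{\kappa S}\,\zeta+(1+2\sqrt\kappa)JL\theta S\|\mathbf c\|\le\sqrt{\kappa S}\,\zeta+\tfrac14\|\mathbf c\| .$$
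Smoothness and $L\theta S\le1/4$ now give
$$F(w_B)-F(w_0)\le-\theta\langle\mathbf v,\mathbf c\rangle+\frac\theta8\|\mathbf c\|^2\le-\frac\theta2\|\mathbf v\|^2-\frac\theta4\|\mathbf c\|^2+\theta\kappa S\zeta^2 .$$
Since $\|w_t-w_0\|\le\theta\sqrt S\|\mathbf c\|$, every round of the window satisfies $M\|\nabla F(w_t)\|^2\le4\|\mathbf v\|^2+2\|\mathbf c\|^2$. Therefore
$$\eta\sum_{t=0}^{B-1}\|\nabla F(w_t)\|^2\le8\big(F(w_0)-F(w_B)\big)+12\eta B\kappa\zeta^2 .$$
Summing over the windows completes the proof. ∎
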